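# The Quantum Price of Hidden Curvature: Tight Regret Bounds for Quantum Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the long-horizon minimax regret of stochastic bandit convex optimization on the $d$-dimensional Euclidean ball when the learner has quantum access to the noisy losses. Over $n$ rounds, the regret is at most $d^2\log^{O(1)}n$, and it is $\Omega(d^2\log n)$ once $n\ge d^{20}$. The best earlier upper bound known to us is $\widetilde O(d^5)$. Linear losses admit regret $\widetilde O(d)$, so curvature costs a quantum learner a full factor of $d$.

The lower bound places a linear system inside the hidden tube of Rajaraman and Han. Solving the system requires $\Omega(d)$ independent directions, and entering the tube along each of them costs regret $\Omega(d\log n)$. We prove that these costs multiply, using a Hardy inequality for differential forms and complex interpolation. The upper bound combines quantum estimates of smoothed gradients and Hessians with a cutting-plane method.

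## 1 Introduction

Let $\mathcal F_d$ be the class of convex $1$-Lipschitz functions $f:\mathbb B^d\to[0,1]$ on the unit ball, and write $f^\star=\min f$. A classical bandit learner plays an action $a$ and observes a random loss with mean $f(a)$. A quantum learner can run the process that generates this loss coherently.

Formally, a finite-dimensional response register carries a known observable $0\preceq Y\preceq I$. An *oracle* for $f$ is a measurable family of unitaries $\mathsf U(a)$ on this register with
$$\langle 0|\mathsf U(a)^\dagger\,Y\,\mathsf U(a)|0\rangle=f(a).$$
The *Bernoulli oracle* rotates one qubit by the angle $\arcsin\sqrt{f(a)}$.

The learner also has a separable workspace. In round $t$, it applies any unitary that does not depend on the oracle, reaching a state $\psi_t$. It then makes the call
$$\int \mathsf U(a)^{s}\otimes dE_t(a,s).$$
Here $E_t$ is a projection-valued measure on the workspace, with outcomes in $\mathbb B^d\times\{-1,0,1\}$. Thus the action is held in a register, possibly in superposition, and controlled and inverse calls are allowed. Randomization and intermediate measurements are included by purification.

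Let $a_t$ have the law of the action under $E_t$ in the state $\psi_t$. Every call is charged for its action, and the minimax regret is
$$\mathfrak R_n^{Q}(d)=\inf_{\text{learner}}\ \sup_{f\in\mathcal F_d,\ \mathsf U}\ \sum_{t=1}^n\mathbb E\,[f(a_t)-f^\star].\tag{1}$$
For learners with classical actions, this is the usual expected regret.

**Theorem 1 (Regret Lower Bound).** *There are universal constants $c,d_0>0$ such that, for all $d\ge d_0$ and $n\ge d^{20}$,*
$$\mathfrak R_n^Q(d)\ge c\,d^2\log n.$$
*This holds already for smooth losses with Bernoulli oracles.*

**Theorem 2 (Regret Upper Bound).** *There is a universal constant $C$ such that, for all $d\ge1$ and $n\ge3$,*
$$\mathfrak R_n^Q(d)\le C\,d^2\log^C n.$$
*Moreover, $\widetilde O(d^2/\epsilon)$ calls suffice to find an $\epsilon$-optimal action with probability $2/3$.*

For comparison, Proposition 10 shows that linear losses admit regret $\widetilde O(d)$ in the same model.

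### 1.1 Related Work

Rajaraman and Han [1] separated classical convex bandits from linear bandits by proving an $\Omega(d^{4/3}\sqrt n)$ lower bound. We take the hidden tube from their construction. Our Hardy inequality plays the role of their Sobolev anti-concentration bound. Classical upper bounds of order $d^{3/2}\sqrt n$ appear in [2, 3], and for adversarial losses in [4]. With exact function values, classical high-accuracy optimization takes $\widetilde\Theta(d^2)$ evaluations [5].

Li and Zhang [6] introduced quantum stochastic convex bandits with superposed queries and obtained regret $\widetilde O(d^5\log^2 n)$. Their learner is charged for a classical guess in each round, while its queries are free. Our algorithm has regret $\widetilde O(d^2)$ under that accounting as well. Wan et al. [7] obtained polylogarithmic regret for multi-armed and linear bandits with classical actions; see [8] for recent work on the linear case. We know of no earlier lower bound separating quantum convex bandits from linear ones.

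Childs, Hung and Li [9] proved linear quantum lower bounds for matrix–vector queries over finite fields. We also recall 2026 preprints, by Childs and by Augustino et al., that use low Fourier rank and determinants to obtain nearly linear lower bounds for exact quantum convex optimization. We claim no novelty for the idea that a determinant annihilates low-rank dependence, and we use no result from these works. Exact-query arguments alone cannot give Theorem 1, because $\widetilde O(d)$ exact quantum queries suffice for convex optimization [10].

The upper bound uses Jordan's gradient estimation and the conversion of means into phases [11, 12]. It isolates Hermite components by a device familiar from Pisier's work on $K$-convexity. Shrinking a Gaussian probe along its smoothed Hessian comes from Lattimore and György [2], and the convex extension follows [3].

### 1.2 Structure and Interpretation of the Bounds

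Let $D=2\lfloor d/6\rfloor$. Write an action as $a=(a^1,a^2)\in\mathbb R^D\times\mathbb R^{2D}$, ignoring any remaining coordinates. For $W\in\mathbb R^{2D\times D}$ and an orthogonal $D\times D$ matrix $O$, define
$$q_{W,O}(a)=\frac1{16}\Big(\|Wa^1-a^2\|^2+\varepsilon\,\|(I-O)a^1-b\|^2\Big),\qquad f_{W,O}=\sin^2\!\Big(\frac\pi8+q_{W,O}\Big),\tag{2}$$
where $b=e_1/(600D)$ and $\varepsilon$ is very small. The first term is the tube. The outer function makes the Bernoulli oracle a rotation by $\pi/8+q_{W,O}(a)$.

*A heuristic count.* The system $(I-O)a^1=b$ is almost surely solvable when $\det O=1$ and unsolvable when $\det O=-1$. Telling these cases apart requires examining $O$ along $\Omega(d)$ directions. The second term of (2) is visible only inside the tube, so each direction $a^1$ requires locating $Wa^1$. Halving the error in this vector costs regret of order $d$, and about $\log n$ halvings are needed. The product is $d^2\log n$.

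*Making the count rigorous.* A quantum learner has no classical transcript to condition on, and it can uncompute what it has learned. We therefore damp each call by $\exp(-z\|Wa^1-a^2\|^2)$, with $z$ complex. Damping much weaker than the reciprocal of the regret barely changes the learner's state. Damping of order $1/d$ reduces its correlation with $\det O$ to $n^{-\Omega(d)}$. This correlation is holomorphic in $z$, so the three-lines theorem compares the two regimes.

*The algorithm.* A Gaussian probe with mean suboptimality $\Delta$ estimates the smoothed gradient to coordinatewise accuracy $\Delta/d$, at regret $\widetilde O(d)$. This accuracy suffices if the minimizer is within $\widetilde O(d)$ standard deviations of the probe's center. Each step either makes a valid cut or finds curvature and narrows the probe. Exponential weights ensure that the narrowing keeps the minimizer within range. After $\widetilde O(d)$ steps, the search ends.

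**Proof Organization.** Section 2 states the main lemmas and derives both theorems. Section 3 proves the lemmas. Section 4 treats linear losses and open questions. Appendix A verifies the properties of (2).

**Statement on AI use.** This paper was written by an AI system, and its proofs have not been independently refereed.

## 2 Proof of Main Results

**Notation.** The letters $c,C$ denote universal constants, and $\widetilde O$ hides powers of logarithms. For a matrix variable $A$, let $\partial_A=(\partial/\partial A_{ij})_{ij}$. For index sets with $|I|=|J|$, let $\partial_{IJ}$ be the corresponding minor of $\partial_A$. The empty minor is the identity operator.

**The hard prior.** Let $W$ have independent $N(0,1/(2D))$ entries, and let $O$ be an independent Haar orthogonal matrix. Set
$$\tau^2=\frac{\|b\|^2}{10^5D},\qquad \varepsilon=\frac{2300\,d^2\log n}{n\tau^2}=O\Big(\frac{d^5\log n}{n}\Big).\tag{3}$$
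Throughout the lower bound, $d$ is large and $n\ge d^{20}$. We run the learner with the rotation by $\pi/8+q_{W,O}(a)$, which is defined for every $(W,O)$.

**Lemma 3 (Properties of the Hard Family).** *There is an event $\mathcal G$, of probability at least $0.98$ given either value of $\det O$, on which $f=f_{W,O}$ belongs to $\mathcal F_d$, the rotation is its Bernoulli oracle, and every $a\in\mathbb B^d$ satisfies:*

1. *$\|Wa^1-a^2\|^2\le23\,(f(a)-f^\star)$;*
2. *if $\det O=1$, then $\varepsilon\|(I-O)a^1-b\|^2\le23\,(f(a)-f^\star)$;*
3. *if $\det O=-1$, then $\|(I-O)a^1-b\|^2\ge10\tau^2$.*

On $\mathcal G$, the rotation angle is $1$-Lipschitz in $a$. Rounding actions to a sufficiently fine finite net therefore changes the regret on these instances by at most $1$. For the lower bound, we may thus assume that each $E_t$ has finite support.

**Damped learners.** For orthogonal $O$,
$$\|(I-O)a^1-b\|^2=\|a^1-b\|^2+\|a^1\|^2-2\langle a^1-b,Oa^1\rangle.$$
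We use the right side to define the rotation for any real $D\times D$ matrix $A$ in place of $O$.

For $\operatorname{Re}z\ge0$, multiply each call by $\exp(-z\|Wa^1-a^2\|^2)$. Let $\psi_t(z;W,A)$ be the resulting vector before call $t$. It has norm at most one and is holomorphic in $z$.

**Lemma 4 (Weak Damping).** *For $\gamma\ge0$ and every $(W,O)$,*
$$\|\psi_t(\gamma;W,O)-\psi_t(0;W,O)\|^2\le\frac\gamma2\sum_{s<t}\mathbb E\|Wa^1_s-a^2_s\|^2,$$
*where the actions are those of the undamped learner.*

The next lemma is the core of the lower bound. Under strong damping, dependence on $A$ along $k$ independent directions is exponentially small in $k\log n$.

**Lemma 5 (Information Bottleneck).** *If $\operatorname{Re}z=9/D$ and $|\operatorname{Im}z|\le1$, then for every $t\le n$, every real $A$ and every minor,*
$$\big(\mathbb E_W\|\partial_{IJ}\,\psi_t(z;W,A)\|^2\big)^{1/2}\le2\,n^{-|I|/6}.$$

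We connect minors to $\det O$ through the matrix Bochner–Hecke identity of Herz [13]. A proof is included.

**Lemma 6 (Determinant Identity).** *If $P:\mathbb R^{D\times D}\to\mathbb C$ is smooth, and $P$ and all its derivatives are bounded, then*
$$\mathbb E_O[\det(O)P(O)]=\frac1{D!}\,\mathbb E_B\big[(\det\partial_A)P(B)\big],$$
*where $B$ is the top left $D\times D$ block of a Haar orthogonal matrix of size $D+2$.*

### 2.1 Regret Lower Bound

*Proof of Theorem 1.* Let a learner have worst-case regret $\mathfrak R$, and put $\bar R=\max\{D,\mathfrak R+1\}$. We may assume $\bar R\le d^2\log n$. Define a test operator and its correlation with the determinant:
$$\phi_t(A)=\int e^{-\|(I-A)a^1-b\|^2/\tau^2}\,dE_t,$$
$$\Phi_t(z)=\mathbb E_{W,O}\Big[\det(O)\,\big\langle\psi_t(\bar z;W,O),\ \phi_t(O)\,\psi_t(z;W,O)\big\rangle\Big].$$
The inner product is conjugate-linear in its first argument. Hence $\Phi_t$ is holomorphic, and $|\Phi_t|\le1$ for $\operatorname{Re}z\ge0$.

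*No damping.* Work on $\mathcal G$. If $\det O=1$, Lemma 3 and (3) give
$$\frac1n\sum_{t}\mathbb E\|(I-O)a^1_t-b\|^2\le\frac{23\bar R}{n\varepsilon}\le\frac{\tau^2}{100},$$
so the test has average value at least $0.99$. If $\det O=-1$, its value is at most $e^{-10}$. Therefore some $t$ satisfies
$$\Phi_t(0)\ge\tfrac12\big(0.98\cdot0.99-0.02-e^{-10}\big)>0.47.$$
Fix this $t$ and write $\Phi=\Phi_t$.

*Weak damping.* Put $\gamma_0=10^{-4}/\bar R$. By Lemmas 3 and 4, damping by $\gamma_0$ moves the state by at most $0.034$ on $\mathcal G$. Hence
$$\Phi(\gamma_0)\ge0.47-0.068-0.02>1/3.\tag{4}$$

*Strong damping.* Put $\gamma_1=9/D\le1/2$, and suppose $\operatorname{Re}z=\gamma_1$ and $|\operatorname{Im}z|\le1$. Apply Lemma 6 to
$$P(A)=\mathbb E_W\big\langle\psi_t(\bar z;W,A),\ \phi_t(A)\,\psi_t(z;W,A)\big\rangle.$$
The Leibniz rule and Laplace expansion write $(\det\partial_A)P$ as a signed sum of at most $9^D$ terms. In each term, three minors with sizes summing to $D$ act on the three factors.

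On a function of $Aa^1$, the matrix $\partial_A$ acts with rank one. Minors of size at least two therefore annihilate $\phi_t$. The remaining minors of $\phi_t$ have norm at most $1/\tau$. The two states thus receive minors of total size at least $D-1$, and Lemma 5 gives
$$|\Phi(z)|\le\frac{4\cdot9^D}{\tau\,D!}\,n^{-(D-1)/6}\le e^{-\mathcal L},\qquad \mathcal L=\frac{D-1}6\log n.\tag{5}$$

*Interpolation.* The function $\Phi(z)e^{\mathcal Lz^2}$ is bounded on the strip $0\le\operatorname{Re}z\le\gamma_1$. Its modulus is at most $1$ on the left boundary. On the right boundary it is at most $e^{-3\mathcal L/4}$: use (5) when $|\operatorname{Im}z|\le1$, and $|\Phi|\le1$ otherwise.

Since $\gamma_0\le\gamma_1$, Hadamard's three-lines theorem and (4) give
$$\frac13\le\exp\Big(-\frac{3\mathcal L\gamma_0}{4\gamma_1}\Big).$$
Thus $\bar R\ge cD^2\log n$, which proves the theorem. ∎

### 2.2 Regret Upper Bound

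We may assume that $n\ge d$ and that $n$ exceeds a large constant. Write $L=\log n$.

**Convex extension.** Put $\varrho(x)=\max\{1,\|x\|\}$ and
$$F(x)=\varrho(x)\,f\big(x/\varrho(x)\big)+\varrho(x)-1.$$
The function $sf(x/s)+s-1$ is jointly convex on $\{s\ge\varrho(x)\}$. It is nondecreasing in $s$, because $f$ is nonnegative and $1$-Lipschitz. Its partial minimum over $s$ is $F$, so $F$ is convex. Since $0\le F(x)\le1+2\|x\|$, it is $2$-Lipschitz. Also $F=f$ on the ball, and $F(x)\ge f(x/\varrho(x))$ everywhere.

**Gaussian probes.** A *probe* is a pair $(\mu,\Sigma)$ with $\mu\in\mathbb B^d$ and $0\prec\Sigma\preceq I/(C_0dL)$, where $C_0$ is a large constant. For $Z\sim N(0,I)$, define
$$h(u)=F(\mu+\Sigma^{1/2}u),\qquad g=\mathbb E\nabla h(Z),\qquad H=\mathbb E[\nabla h(Z)Z^\top],\qquad\kappa=\operatorname{Tr}H.$$
The matrix $H$ is the Hessian at zero of the Gaussian smoothing of $h$, so $H\succeq0$. We abbreviate $\mathbb Eh(Z)$ to $\mathbb Eh$, and note that $\mathbb Eh\le3$.

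**Lemma 7 (Quantum Estimates).** *Let $\sigma\ge n^{-10}$. Up to total variation error $n^{-10}$, the learner can sample:*

1. *$\mathbb Eh+\sigma N(0,1)$ or $g+\sigma N(0,I)$, using $\widetilde O(1+1/\sigma)$ calls;*
2. *$H+\sigma G/\sqrt d$, where $G$ has independent standard normal entries, using $\widetilde O(d+d/\sigma)$ calls.*

*Each call has expected regret at most $8(\mathbb Eh-f^\star)$.*

Taking the trace in part 2 gives $\kappa+\sigma N(0,1)$. Below, "estimate within $e$" means using these samplers with $\sigma=e/(10\sqrt L)$.

**Lemma 8 (Curvature Toward a Good Point).** *If $h$ is convex and $1$-Lipschitz, then for all $u\in\mathbb R^d$ and $s>0$,*
$$-\langle g,u\rangle\ge\mathbb Eh-h(u)-\kappa,\tag{6}$$
$$u^\top Hu\le s\|u\|\Big(2\kappa+2\big(h(u)-h(0)\big)_+-\langle g,u\rangle\Big)+\|u\|^2e^{-s^2/2}.\tag{7}$$

**The search routine.** For a large constant $C_1$ and a small constant $c_1$, set
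$$R=C_1dL^3,\qquad N=\lceil C_1dL\rceil,\qquad\eta=c_1/\sqrt L,\qquad J=\lceil\log_2(5d)\rceil.$$
The routine maintains a log-concave weight $p$ and a quadratic $Q$, which is the squared norm of an affine map.

**Algorithm 1: `Search`$(v,\delta)$.** Initialize $p=\mathbf 1_{\mathbb B^d}$ and $Q(x)=R^2\|x\|^2/100$. Repeat the following at most $N$ times, giving up if $\int p=0$.

1. Let $\mu$ be the mean of the density proportional to $p$, and let $K=\frac12\nabla^2Q$. Use the probe $(\mu,K^{-1})$, and write $\Delta=\mathbb Eh-v$.
2. For $e=1,\frac12,\frac14,\ldots$, obtain an estimate $\widehat\Delta$ of $\Delta$ within $e$. If $\widehat\Delta\ge10e$, go to line 3. Otherwise, if $e\le\delta/10$, **return** $\mu$.
3. Obtain an estimate $\widehat\kappa$ of $\kappa$ within $\widehat\Delta/10$. Sample $\widehat g$ with $\sigma=c_1\widehat\Delta/(R\sqrt L)$. Set $\Lambda=2\widehat\kappa$ and $\ell(x)=\langle\widehat g,K^{1/2}(\mu-x)\rangle$.
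4. Apply the first applicable rule.
   - *Central cut.* If $\Lambda\le\widehat\Delta$, restrict $p$ to $\{\ell\ge0\}$.
   - *Shallow cut.* If the standard deviation of $\ell$ under $p$ is at least $10\Lambda$, restrict $p$ to $\{\ell\ge-\Lambda\}$.
   - *Tilt.* Otherwise, multiply $p$ by $e^{\ell/(20\Lambda)}$.
5. After a tilt, choose $j\in\{0,\ldots,J\}$ with probability $2^{-j-1}$, and skip this line with the remaining probability.
   - Put $S=2^jH/\Lambda$. Sample independent matrices $S_i=S+\eta G_i/\sqrt d$ for $i=1,2$.
   - Let $T$ be the pseudoinverse of $S_1$ after discarding its singular values below $1/2$.
   - Add $\|TS_2K^{1/2}(x-\mu)\|^2$ to $Q(x)$, and restrict $p$ to $\{Q\le R^2\}$.

**Lemma 9 (Search Guarantee).** *Suppose $1/(8n)\le\delta\le1$ and $0\le v\le f^\star+4\delta$. Then `Search`$(v,\delta)$ has expected regret $\widetilde O(d^2)$ and makes $\widetilde O(d^2/\delta)$ calls in expectation. It returns a point with $f>v+2\delta$ with probability at most $n^{-5}$. If $f^\star\le v-2\delta$, it returns a point with probability at least $1/2$.*

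*Proof of Theorem 2.* Maintain an interval $[l,u]$ containing $f^\star$, together with an action of loss at most $u$. Start with $[0,1]$ and any action.

In each stage, put $v=(l+u)/2$ and $\delta=(u-l)/8$, and run `Search`$(v,\delta)$ independently $\lceil5\log_2n\rceil$ times. If some run returns a point, keep it and set $u=v+2\delta$. Otherwise set $l=v-2\delta$. The interval shrinks by a factor $3/4$. Once its length is at most $1/n$, play the stored action. Stop whenever $n$ calls have been made.

There are $O(L)$ stages. By Lemma 9, each has expected regret $\widetilde O(d^2)$ and preserves the invariant except with probability $O(Ln^{-5})$. Failures and the final phase contribute $O(1)$ regret.

For the second claim, use a sufficiently large multiple of $d/\epsilon$ in place of $n$ in the parameters, and run until $u-l\le\epsilon$. The expected numbers of calls form a geometric series with sum $\widetilde O(d^2/\epsilon)$. Markov's inequality finishes the proof. ∎

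During a stage, the stored action is $8\delta$-optimal. Using it as the guess in every round gives regret $\widetilde O(d^2)$ under the accounting of [6].

## 3 Proofs of Main Lemmas

### 3.1 Proof of Lemma 4

Let $\psi$ and $\psi'$ be the undamped and damped vectors before a call. Let $V\succeq0$ be the operator $\|Wa^1-a^2\|^2$ for that call, and put $e(s)=\psi-e^{-s\gamma V}\psi'$. Then $\dot e=\gamma V(\psi-e)$, so
$$\frac d{ds}\|e\|^2=2\gamma\operatorname{Re}\langle e,V\psi\rangle-2\gamma\langle e,Ve\rangle\le\frac\gamma2\langle\psi,V\psi\rangle.$$
The remaining operations are the same unitaries in both runs. Integrate over $s\in[0,1]$ and sum over the calls. ∎

### 3.2 Proof of Lemma 5

**The potential.** Let $\rho$ be the density of $W$, and put $\Psi=\sqrt{\rho(W)}\,\psi(z;W,A)$. This function is smooth, and it and its derivatives decay rapidly in $W$. All norms below are $L^2(dW)$ norms at a fixed real $A$. Set
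$$\alpha=\frac1{2D^{3/2}},\qquad\beta=\frac{\alpha}{\varepsilon\sqrt n}\ge\frac{c\sqrt n}{d^{13/2}\log n}\ge n^{1/6}.$$

Work in the complexified exterior algebra of $\mathbb R^D\oplus\mathbb R^{2D}\oplus\mathbb R^D$, tensored with the learner's space. For $u\in\mathbb R^D$, define
$$\mathsf d_u=\big(u\ \oplus\ \alpha\,\partial_Wu\ \oplus\ \beta\,\partial_Au\big)\wedge,\qquad(\partial_Wu)_i=\sum_ju_j\frac{\partial}{\partial W_{ij}},$$
with $\partial_Au$ defined in the same way. These operators are linear in $u$ and anticommute. Hence
$$\Omega=\mathsf d_{u_1}\cdots\mathsf d_{u_D}$$
is independent, up to sign, of the orthonormal basis $(u_j)$.

The coordinates of $\Omega\Psi$ are the maximal minors of the stacked matrix $[I;\alpha\partial_W;\beta\partial_A]$, applied to $\Psi$. They include $\pm\beta^{|I|}\partial_{IJ}\Psi$. It therefore suffices to prove $\|\Omega\Psi\|\le2$.

Initially, $\Psi$ does not depend on $A$. Plancherel's theorem and the Cauchy–Binet formula give $\|\Omega\Psi\|^2=\mathbb E\det(I+\alpha^2M^\top M)$, where $M\in\mathbb R^{2D\times D}$ has independent $N(0,D/2)$ entries. By Hadamard's determinant inequality, this is at most
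$$(1+\alpha^2D^2)^D\le2.$$
The learner's own unitaries preserve $\|\Omega\Psi\|$. We show that each damped call increases it by a factor of at most $e^{1/(nD)}$, which completes the proof.

**Reduction to one action.** Decompose the learner's space orthogonally according to $E_t$ and the eigenbasis of the qubit rotations. On the component with action $(a^1,a^2)=(x,y)$, the damped call multiplies by $e^{\Gamma}$, where
$$\Gamma=-\zeta|r|^2+i\langle\xi,Ax\rangle+i\theta,\qquad r=Wx-y.$$
Here $\operatorname{Re}\zeta=9/D$, $|\zeta|\le2$, $\theta\in\mathbb R$, and $\xi$ is real with $\|\xi\|\le\varepsilon$. None of $\zeta,\theta,\xi$ depends on $(W,A)$.

The squared potential is additive over components, so we treat one component. If $x=0$, the multiplier is a constant of modulus at most one. Otherwise choose $u_1=x/\|x\|$, and write
$$\Xi=\mathsf d_{u_2}\cdots\mathsf d_{u_D}\Psi,\qquad\Theta=\mathsf d_{u_1}\Xi,\qquad X=\big\|\,|r|\,\Theta\,\big\|.$$

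**A Hardy inequality.** We claim that
$$\alpha\|x\|\,\|\Xi\|\le\frac2D\,X.\tag{8}$$
Put $w=Wu_1$, so that $r=\|x\|w-y$. Take the Fourier transform in the other columns $Wu_2,\ldots,Wu_D$. This preserves both sides of (8).

Fix the dual variables $M_2,\ldots,M_D\in\mathbb R^{2D}$. Let $\mathcal N$ be the orthogonal complement of their span, so $\dim\mathcal N\ge D$. For $j\ge2$, the middle component of $\mathsf d_{u_j}$ is now $i\alpha M_j$. Thus $\Xi$ takes values in the exterior algebra of $\mathbb R^D\oplus\mathcal N^\perp\oplus\mathbb R^D$.

It follows that the part of $\Theta$ containing a factor from $\mathcal N$ is exactly $\alpha\nabla_{\mathcal N}\wedge\Xi$, where $\nabla_{\mathcal N}$ differentiates in $w$ along $\mathcal N$. This part is orthogonal to the rest of $\Theta$. Hence $|\Theta|\ge\alpha|\nabla_{\mathcal N}\Xi|$ pointwise.

The projection of $r$ onto $\mathcal N$ has divergence $\|x\|\dim\mathcal N$ in $w$. Integration by parts gives
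$$\|x\|D\int|\Xi|^2\,dw\le2\int|\Xi|\,|r|\,|\nabla_{\mathcal N}\Xi|\,dw\le\frac2\alpha\int|\Xi|\,|r|\,|\Theta|\,dw.$$
Integrating over $M_2,\ldots,M_D$ and applying Cauchy–Schwarz proves (8).

**Growth during a call.** Replace $\Psi$ by $e^{s\Gamma}\Psi$, for $s\in[0,1]$. Since $\Gamma$ depends only on $Wu_1$ and $Au_1$, it commutes with $\mathsf d_{u_j}$ for $j\ge2$. Therefore $\dot\Xi=\Gamma\Xi$ and
$$\dot\Theta=\Gamma\Theta+\|x\|\,\big(0\oplus(-2\alpha\zeta r)\oplus i\beta\xi\big)\wedge\Xi.$$
Using $|v\wedge\Xi|\le|v||\Xi|$ and then (8),
$$\begin{aligned}
\frac12\frac d{ds}\|\Theta\|^2&\le-\frac9DX^2+4\alpha\|x\|\,\|\Xi\|\,X+\beta\varepsilon\|x\|\,\|\Xi\|\,\|\Theta\|\\
&\le-\frac1DX^2+\frac{2\beta\varepsilon}{\alpha D}X\|\Theta\|\\
&\le\frac{\beta^2\varepsilon^2}{\alpha^2D}\|\Theta\|^2=\frac{\|\Theta\|^2}{nD}.
\end{aligned}$$
This is the required growth bound. ∎

### 3.3 Proof of Lemma 6

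Let $G$ be a $D\times D$ matrix with independent $N(0,\Sigma)$ rows. Each monomial of $\det\partial_A$ differentiates each row once. Gaussian integration by parts therefore gives
$$\mathbb E[\det(G)P(G)]=\det\Sigma\cdot\mathbb E[(\det\partial_A)P(G)].$$

On the left, write $G=OS^{1/2}$, where $S$ is Wishart with $D$ degrees of freedom and independent of $O$. On the right, append two independent rows to $G$ and take the polar decomposition. This represents $G$ as $B(S')^{1/2}$, where $S'$ is Wishart with $D+2$ degrees of freedom and independent of $B$.

The law of $S'$ has density $\det S/(D!\det\Sigma)$ with respect to the law of $S$. Hence the continuous function
$$S\mapsto(\det S)^{1/2}\,\mathbb E_O\big[\det(O)P(OS^{1/2})\big]-\frac{\det S}{D!}\,\mathbb E_B\big[(\det\partial_A)P(BS^{1/2})\big]$$
has Wishart mean zero for every $\Sigma\succ0$. By uniqueness of the Laplace transform, it vanishes identically. Take $S=I$. ∎

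### 3.4 Proof of Lemma 7

**From means to phases.** We use the following result of Low and Chuang [12]. Given a unitary with eigenvalues $e^{i\vartheta}$, one can multiply its eigenvectors by $e^{-is\cos\vartheta}$, up to error $\xi$. The circuit touches the target only through $O(s+\log(1/\xi))$ controlled applications of that unitary and its inverse.

Suppose a register holds $w$. Consider an experiment that draws $\omega$, plays $a(w,\omega)$, and computes from the observed loss a number $V\in[-B,B]$ with mean $\varphi(w)$. Run it coherently, and set a flag with probability $1/2+V/(4B)$. Let $\chi_w$ be the resulting state and $\Pi$ the flag projector. Then
$$\|\Pi\chi_w\|^2=\sin^2\theta_w\in[1/4,3/4],\qquad\cos2\theta_w=-\varphi(w)/(2B).$$
The Grover operator $(2|\chi_w\rangle\langle\chi_w|-I)(I-2\Pi)$ has eigenvalues $e^{\pm2i\theta_w}$ on the plane spanned by $\Pi\chi_w$ and $(I-\Pi)\chi_w$. Apply [12] and undo the preparation. This implements $e^{it\varphi(w)}$, up to error $n^{-100}$, with $O(tB+L)$ calls.

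Between Grover steps, the target remains in this plane. Neither the oracle nor the flag rotation changes $\omega$. At every call, the law of $\omega$ given $w$ is therefore a mixture of its two laws conditional on the flag. It is dominated by four times its original law. The law of $w$ never changes. So each call has at most four times the regret of the classical experiment.

**Observing $h$.** To observe $h(u)$, put $x=\mu+\Sigma^{1/2}u$ and play $x/\varrho(x)$. Report $\varrho(x)Y+\varrho(x)-1$ if $\|x\|\le2$, and zero otherwise. The report lies in $[0,3]$. For large $C_0$, its mean is within $n^{-100}$ of $h$ in Gaussian $L^2$. The action has regret at most $h(u)-f^\star$.

**Isolating Hermite components.** Let $h=\sum_kh_k$ be the Hermite expansion, so that
$$h_1(w)=\langle g,w\rangle,\qquad h_2(w)=\tfrac12(w^\top Hw-\kappa).$$
For $|\lambda|\le1$, Mehler's formula gives
$$\mathbb E_Z\,h\big(\lambda w+\sqrt{1-\lambda^2}\,Z\big)=\sum_k\lambda^kh_k(w).$$

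Let $m=\lceil200L\rceil$ and $k\in\{1,2\}$. By Markov's polynomial inequality, the coefficient of $\lambda^k$ in a polynomial of degree at most $m$ is bounded by $4m^4$ times its supremum on $[-1/2,1/2]$. Hahn–Banach gives a signed measure $\nu$ on this interval with
$$\|\nu\|\le4m^4,\qquad\int\lambda^j\,d\nu=\mathbf 1_{j=k}\quad(0\le j\le m).$$

Draw $\lambda$ from $|\nu|/\|\nu\|$ and observe $h(\lambda w+\sqrt{1-\lambda^2}Z)$. Multiply the report by $\|\nu\|$ and by the sign of $\nu$ at $\lambda$. This experiment has $B=O(L^4)$, and its mean is within $n^{-50}$ of $h_k$ in Gaussian $L^2$. If $w$ is standard Gaussian, so is the point at which $h$ is observed.

**Readout.** Prepare $w$ with wavefunction proportional to $e^{-\|w\|^2/4}$. After the phase $e^{it\langle g,w\rangle}$, a momentum measurement has law $N(tg,I/4)$. Taking $t=1/(2\sigma)$ and dividing by $t$ gives the gradient sampler. An $L^2$ error $\xi$ in the phase function changes the state by at most $t\xi$, which is negligible here.

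For $\mathbb Eh$, use a scalar $w$ and the phase $t\,w\,\mathbb Eh$, truncated at $|w|\le C\sqrt L$.

For the Hessian, use the identity
$$h_2\Big(\frac{w+u}{\sqrt2}\Big)-h_2\Big(\frac{w-u}{\sqrt2}\Big)=\langle Hu,w\rangle.$$
Draw a Haar orthonormal basis $(o_i)$. Draw $\chi$ independently with the law of $\|Z\|$ conditioned on $\|Z\|\ge\sqrt d/2$, an event of probability at least $1/2$. The law of each $u=\chi o_i$ is then dominated by twice the standard Gaussian law.

With $t=\sqrt d/(2\sigma\chi)\le1/\sigma$, the rescaled readout is $Ho_i+N(0,\sigma^2I/d)$. Assemble the $d$ readouts into a matrix. The domination costs a factor of two in the regret and in the squared $L^2$ errors. ∎

### 3.5 Proof of Lemma 8

Put $\xi=\langle\nabla h(Z),u\rangle$. Convexity gives
$$\xi\le\big[h(u)-h(0)\big]+\big[h(0)-h(Z)+\langle\nabla h(Z),Z\rangle\big].$$
Taking expectations proves (6).

The second bracket is nonnegative, and its mean is at most $\kappa$ by Jensen's inequality. Hence
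$$\mathbb E|\xi|=2\mathbb E\xi_+-\mathbb E\xi\le2\kappa+2\big(h(u)-h(0)\big)_+-\langle g,u\rangle.$$
Finally, $u^\top Hu=\mathbb E[\xi\langle Z,u\rangle]$. Split this expectation according to whether $|\langle Z,u\rangle|\le s\|u\|$, and use $|\xi|\le\|u\|$ on the complement. This proves (7). ∎

### 3.6 Proof of Lemma 9

Couple the samplers with their exact Gaussian versions. The stated estimation tolerances, and the bounds $\|S_i-S\|_{\rm op}\le1/10$, each fail with probability at most $n^{-10}$. We stop the analysis at the first failure, including a failure of (9) below. There are $\widetilde O(d)$ such events, so their total probability is at most $n^{-5}$. The routine always makes at most $\widetilde O(d^3/\delta)$ calls, so failures add $O(1)$ expected regret.

**Cost and soundness.** If line 2 returns $\mu$, then $f(\mu)\le\mathbb Eh\le v+11e\le v+2\delta$. Otherwise,
$$0.9\widehat\Delta\le\Delta\le1.1\widehat\Delta,\qquad\widehat\Delta\ge\delta/2.$$
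In both cases, the final $e$ is at least $c(\Delta_++\delta)$. Every call has regret at most $8(\Delta+4\delta)$.

Line 2 uses $\widetilde O(1/(\Delta_++\delta))$ calls, and line 3 uses $\widetilde O(d/\widehat\Delta)$. Line 5 uses $\widetilde O(2^jd/\widehat\Delta)$ calls with probability $2^{-j-1}$. A step thus has expected regret $\widetilde O(d)$ and expected length $\widetilde O(d/\delta)$. Multiplying by $N$ gives the cost bounds.

**Regular steps.** Now assume $f^\star\le v-2\delta$. Let $x^\star$ minimize $f$, and put $x^\circ=(1-\delta)x^\star$. Let $\mathcal T$ and $\mathcal T'$ be the balls about $x^\circ$ of radii $\delta$ and $\delta/(d+2)$. Then $\mathcal T\subseteq\mathbb B^d$, and $f\le f^\star+2\delta\le v$ on $\mathcal T$.

An overline denotes the average over $x\in\mathcal T$. In particular,
$$\overline Q=Q(x^\circ)+\frac{\delta^2}{d+2}\operatorname{Tr}K.$$
Call a step *regular* if, at its start, $\overline Q\le R^2/4$ and fewer than $N_0$ tilts have occurred. We choose $N_0=O(dL)$ below. The regular steps form an initial segment of the run. In what follows, $C$ does not depend on $c_1$ or $C_1$.

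In a regular step, put $u(x)=K^{1/2}(x-\mu)$. The weight $p$ is supported in $\{Q\le R^2\}$, so $Q(\mu)\le R^2$. The triangle inequality gives
$$\|u(x^\circ)\|\le2R,\qquad\overline{\|u\|^2}\le4R^2.$$
For $x\in\mathcal T'$, the bound on $\operatorname{Tr}K$ gives $\|u(x)-u(x^\circ)\|\le R/(2\sqrt d)$. In particular, $Q\le R^2$ on $\mathcal T'$.

Let $\ell_0(x)=-\langle g,u(x)\rangle$. For small $c_1$, Gaussian tail bounds show that, except with probability $n^{-10}$,
$$|\ell-\ell_0|\le\widehat\Delta/10\quad\text{on }\mathcal T'.\tag{9}$$

By (6), $\ell_0\ge\Delta-\kappa$ on $\mathcal T$. At a central cut, $\kappa\le0.6\widehat\Delta$, so $\ell>0$ on $\mathcal T'$. In the other two cases,
$$0.4\le\kappa/\Lambda\le0.6,\qquad\ell\ge-\Lambda\ \text{ on }\mathcal T'.\tag{10}$$
Thus $\mathcal T'$ stays in the support of $p$ through line 4 of every regular step.

**The weight potential.** A centered real log-concave variable $\xi$ with standard deviation $s$ satisfies $\Pr(\xi<0)\ge1/e$, has density at most $1/s$, and satisfies $\Pr(|\xi|>ts)\le e^{1-t}$ [14, Lemmas 5.4, 5.5, 5.7]. Hence a cut multiplies $\int p$ by at most $3/4$, and a tilt multiplies it by at most $4$.

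Conversely, Jensen's inequality on $\mathcal T'$ gives
$$\int p\ge\operatorname{vol}(\mathcal T')\exp\Big(\sum_{\text{tilts}}\frac{\ell(x^\circ)}{20\Lambda}\Big).$$
Comparing the two bounds and using (10), the regular steps satisfy
$$\#\{\text{cuts}\}+\sum_{\text{tilts}}\Big(2+\frac{\ell(x^\circ)}\Lambda\Big)\le C(N_0+dL).\tag{11}$$

**The number of tilts.** Let $k=\operatorname{rank}T$, with $k=0$ when line 5 is skipped. We have $\|T\|_{\rm op}\le2$, and $TS_1$ is an orthogonal projection of rank $k$. Since $\|TS_2-TS_1\|_{\rm op}\le0.4$, the update increases $\log\det K$ by at least $k\log1.36\ge k/4$.

At the start of a regular step, $\det K$ is at most $(75/\delta^2)^d$ times its initial value. Therefore, over the regular steps,
$$\sum k\le CdL.\tag{12}$$

Let $\lambda_i$ be the eigenvalues of $H/\Lambda$. By Weyl's inequality, $k\ge\#\{i:\lambda_i\ge2^{-j}\}$. Moreover, (10) gives
$$\sum_{j=0}^J2^{-j-1}\,\#\{i:\lambda_i\ge2^{-j}\}\ge\frac14\big(0.4-d2^{-J}\big)\ge\frac1{20}.$$
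Each tilt thus contributes a constant to (12) in conditional expectation. The expected number of regular tilts is at most $CdL$. Choose $N_0=O(dL)$ so that this number reaches $N_0$ with probability at most $1/10$.

**The growth of $Q$.** We have $\|TS\|_{\rm op}\le1.2$, hence $\|TST^\top\|_{\rm op}\le2.4$. Since $S\succeq0$, it follows that $\|TSu\|^2\le2.4\,u^\top Su$. The noise in $S_2$ is independent of $T$, so
$$\mathbb E_{G_2}\|TS_2u\|^2\le5\,u^\top Su+\frac{8\eta^2k}{d}\|u\|^2.\tag{13}$$

For $x\in\mathcal T$, we have $h(u(x))-h(0)\le2\delta$ and $\ell_0(x)\le\ell_0(x^\circ)+2\delta$. At a tilt, $\delta\le2\Lambda$. Applying (7) with $s=C\sqrt L$, together with (9) and (10), gives
$$\frac{\overline{u^\top Hu}}{\Lambda}\le CR\sqrt L\,\Big(2+\frac{\ell(x^\circ)}\Lambda\Big).$$

Average (13) over $x$ and $j$, and sum over the regular tilts. By (11) and (12), the expected total increase of $\overline Q$ is at most
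$$CRL^{3/2}\cdot dL+C\eta^2R^2L\le R^2/100,$$
provided $C_1$ is large and $c_1$ is small. Initially $\overline Q\le R^2/100$. By Markov's inequality, a regular step takes $\overline Q$ above $R^2/4$ with probability at most $1/24$.

With probability at least $1/2$, therefore, no estimate fails and every step is regular. Then $\int p$ stays positive, and (11) allows fewer than $N$ cuts and tilts. The routine must return a point. ∎

## 4 Discussion

### 4.1 Comparison with Linear Losses

The following consequence of Lemma 7 supplies the linear benchmark in model (1).

**Proposition 10 (Linear Losses).** *Over the affine members of $\mathcal F_d$, the minimax regret is $\widetilde O(d)$.*

*Proof.* The sets $C_s=\{f\le f^\star+s\}$ are caps of the ball. Each is a convex body of revolution, so it contains an ellipsoid $\mathcal E$ with $C_s-C_s\subseteq C(\mathcal E-\mathcal E)$. Convexity also gives $C_{4s}-C_{4s}\subseteq4(C_s-C_s)$.

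Maintain a known convex set $\mathcal K$ with $C_{\Delta/4}\subseteq\mathcal K\subseteq C_\Delta$, starting from $\Delta=1$ and $\mathcal K=\mathbb B^d$. By the preceding facts, we can choose an ellipsoid $\mathcal E=\mu+B\mathbb B^d\subseteq\mathcal K$, with $B\succ0$, such that $\mathcal K-\mathcal K\subseteq C(\mathcal E-\mathcal E)$.

Use the probe $(\mu,B^2/(C_0dL))$, which lies in $\mathcal E$ except with negligible probability. Sample its gradient with $\sigma=c\Delta/(dL)$. This costs regret $\widetilde O(d)$. Except with probability $O(n^{-10})$, it yields a linear function $\widehat f$ whose differences on $\mathcal K$ are within $\Delta/8$ of those of $f$.

The set $\{a\in\mathcal K:\widehat f(a)\le\min_{\mathcal K}\widehat f+\Delta/4\}$ satisfies the invariant for $\Delta/2$. After $O(L)$ stages, every point of $\mathcal K$ is $1/n$-optimal. ∎

### 4.2 Limitations and Open Questions

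1. *Optimization without regret.* Theorem 1 uses the charge for leaving the tube. It does not apply to the accounting of [6], and it does not show that $\widetilde O(d^2/\epsilon)$ calls are necessary for optimization.
2. *Classical actions.* Theorem 1 covers learners with classical actions and quantum responses. Theorem 2 needs superposed actions, so the rate in that smaller model remains open.
3. *Computation and logarithms.* We count calls and regret only. We have not analyzed gate complexity or optimized the power of $\log n$ in Theorem 2.
4. *Short horizons.* The condition $n\ge d^{20}$ was not optimized. Classical learners with exact function values achieve regret $O(\sqrt{dn})$ [15], and we expect the same rate to govern short horizons here. We have proved neither bound in that regime.

**Conjecture 11 (All Horizons).** $\mathfrak R_n^Q(d)=\widetilde\Theta\big(n\wedge\sqrt{dn}\wedge d^2\big)$.

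## Appendix A: Properties of the Convex Function Family

*Proof of Lemma 3.* Recall that $D$ is even. If $\det O=1$, then almost surely $1$ is not an eigenvalue of $O$. If $\det O=-1$, then $O$ fixes a unit vector $v$, which is uniformly distributed up to sign.

By the Weyl integration formula [16, Chapter 3], the eigenangles in $(0,\pi)$ have intensity
$$\frac1\pi+\frac2\pi\sum_{j=1}^{D/2-1}\cos^2(j\theta)\quad\text{if }\det O=1,\qquad\frac2\pi\sum_{j=1}^{D/2-1}\sin^2(j\theta)\quad\text{if }\det O=-1.$$
Both are at most $D/\pi$.

Let $\mathcal G$ be the event that:

- $\|W\|_{\rm op}\le2$;
- no eigenangle lies in $(0,1/(100D)]$;
- $|v_1|\ge1/(100\sqrt D)$, if $\det O=-1$.

Given either determinant, these conditions fail with probabilities at most $e^{-cD}$, $1/(100\pi)$ and $1/100$. The sum is below $0.02$ for large $D$.

On $\mathcal G$, since $\varepsilon\le1/9$, we have $0\le q_{W,O}\le3/8<\pi/8$ and $\|\nabla q_{W,O}\|\le3/4$ on the ball. On $[0,\pi/8]$, the function $q\mapsto\sin^2(\pi/8+q)$ is convex, with derivative in $[1/\sqrt2,1]$. Hence $f_{W,O}\in\mathcal F_d$, the rotation is its Bernoulli oracle, and
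$$f(a)-f^\star\ge\big(q_{W,O}(a)-\min q_{W,O}\big)/\sqrt2.$$

Every nonzero singular value of $I-O$ is at least $1/(200D)$. The least-squares solution $x=(I-O)^+b$ therefore has norm at most $1/3$. The point $(x,Wx)$ lies in the ball and minimizes both terms of $q_{W,O}$ simultaneously. Since $16\sqrt2<23$, parts 1 and 2 follow.

For part 3, if $\det O=-1$, then $v^\top(I-O)=0$, and
$$\|(I-O)a^1-b\|^2\ge\langle v,b\rangle^2\ge\frac{\|b\|^2}{10^4D}=10\tau^2.\qquad∎$$
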